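\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bD}{\bar D}
\newcommand{\bDe}{\bar\Delta}
\newcommand{\bs}{\bar\sigma}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assumption}{Assumption}

\title{The cost of not storing adversarial examples in (stochastic)
nonconvex-concave minimax problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial training, gradient descent ascent keeps one adversarial example
for each of the $n$ training points. With this much memory, an
$\epsilon$-stationary point of a smooth nonconvex-concave problem can be found
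with $\tilde\cO(n\epsilon^{-3})$ exact or $\tilde\cO(n\epsilon^{-6})$ stochastic
gradients. We prove that these rates require the memory. Every randomized
algorithm with at most $c/\log(1/\epsilon)$ bits per coordinate of the $n$
adversarial examples needs $\tilde\Omega(\sqrt n\,\epsilon^{-4})$ exact or
$\tilde\Omega(\sqrt n\,\epsilon^{-7})$ stochastic gradients. This holds for
queries at feasible points, in polynomially large dimensions, and for $n$ up to
about $\epsilon^{-2/3}$. We also give a method that attains both bounds up to
logarithms. It respects the memory limit once $n$ and the ratio of the dual to
the primal dimension are at least of order $\log^2(1/\epsilon)$.
\end{abstract}

\section{Introduction}

This paper is about the gradient complexity of
\begin{equation}\label{eq:problem}
  \min_{x\in\R^d}\ \max_{y_1,\dots,y_n\in Y}\ \frac1n\sum_{i=1}^n\Phi_i(x,y_i),
\end{equation}
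where $Y\subset\R^m$ is convex and compact, and each $\Phi_i$ is smooth and
concave in its second argument. In adversarial learning $x$ is the model and
$y_i$ is the perturbation of the $i$-th training example.

Bo\c{t} and B\"ohm~\cite[Theorems 3.1 and 3.2]{BB} showed that alternating
gradient descent ascent (GDA) solves nonconvex-concave problems in
$\cO(\epsilon^{-6})$ iterations, or $\cO(\epsilon^{-8})$ with stochastic
gradients. In discussing their experiments~\cite[Section 5.2]{BB} they point to
a feature that these rates do not show. GDA carries every $y_i$ over from one
epoch to the next, whereas the usual multistep methods recompute it from the
clean example. The faster methods in Table~\ref{tab}, applied
to~\eqref{eq:problem}, also store all the $y_i$, which amounts to a second copy
of the data set. This raises the question:
\begin{center}
\textbf{How far can the rates of GDA be improved without storing the
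adversarial examples?}
\end{center}

\paragraph{Optimality}
As in~\cite{BB}, the goal is near stationarity of the max function
\[
  \phi(x):=\frac1n\sum_{i=1}^n\max_{y\in Y}\Phi_i(x,y),
\]
measured through its Moreau envelope. A query evaluates the gradient of a
single $\Phi_i$ at a point of $\R^d\times Y$.

\paragraph{Contributions}
Theorems~\ref{thm:det} and~\ref{thm:stoch} give lower bounds for all randomized
algorithms with at most $c\,nm/\log(1/\epsilon)$ bits of memory. They require
$2\le n\le c\,\epsilon^{-2/3}/\log(1/\epsilon)$, a polynomially large $d$, and
$m\ge2d$. The exponents are $4$ and $7$, each one more than with unrestricted
memory. Theorem~\ref{thm:upper} attains both bounds up to logarithms while
storing $\cO(n)$ primal vectors and $\cO(1)$ vectors of $\R^m$. The bounds are
therefore tight when $n$ and $m/d$ are at least of order $\log^2(1/\epsilon)$.

In the hard instance, example $i$ discloses new information about $\phi$ only if
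$y_i$ nearly solves an auxiliary concave problem, which we call its key. Two
difficulties arise. First, $Y$ is bounded, so a key that survives $1/\epsilon$
exact gradients can hide only about $\epsilon^2$ in function value, while $\phi$
varies by a constant. We construct a convex function that is this close, up to
logarithms, to the hard one and reveals nothing new (Lemma~\ref{lem:local}).
Second, a key must stay hard when almost one bit per coordinate is known about
its solution. With exact gradients we achieve this through a log-uniform
spectrum and a multiplicative Remez inequality (Lemmas~\ref{lem:remez}
and~\ref{lem:window}).

\begin{table}[ht]
\centering
\caption{Query complexity of~\eqref{eq:problem} for fixed $L,D,\Delta,G,\sigma$.
Tildes hide logarithms. The lower bounds need Assumption~\ref{ass:regime}.}
\label{tab}
\begin{tabular}{lccc}
\hline
 & deterministic & stochastic & memory\\
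\hline
alternating GDA \cite{BB} & $\cO(n\epsilon^{-6})$ & $\cO(n\epsilon^{-8})$ & all $y_i$\\
\cite{TJNO,LJJ} and \cite{RLLY} & $\tilde\cO(n\epsilon^{-3})$ & $\tilde\cO(n\epsilon^{-6})$ & all $y_i$\\
\hline
Theorems \ref{thm:det}, \ref{thm:stoch} & $\tilde\Omega(\sqrt n\,\epsilon^{-4})$ &
 $\tilde\Omega(\sqrt n\,\epsilon^{-7})$ & $\le c\,nm/\log(1/\epsilon)$ bits\\
Theorem \ref{thm:upper} & $\tilde\cO(\sqrt n\,\epsilon^{-4})$ &
 $\tilde\cO(\sqrt n\,\epsilon^{-7})$ & $\tilde\cO(nd+m)$ bits\\
\hline
\end{tabular}
\end{table}

\paragraph{Roadmap}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} builds the
hard instance and proves the lower bounds, first for exact and then for
stochastic gradients. Section~\ref{sec:upper} gives the matching method and
compares the two memory regimes.

\subsection{Related literature}

\paragraph{Nonconvex-concave with unrestricted memory}
The rates $\tilde\cO(\epsilon^{-3})$ and $\tilde\cO(\epsilon^{-6})$ are due
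to~\cite{TJNO,LJJ} and~\cite{RLLY}. Lower bounds of order $\epsilon^{-3}$ were
recently proved in~\cite{PZL,WGY}, and one of order $\epsilon^{-6}$ for
stochastic zero-respecting algorithms in~\cite{WGY}. Those bounds do not depend
on memory. To our knowledge, no larger ones were known for smooth
nonconvex-concave problems under a memory limit.

\paragraph{Memory and warm starts}
We use the model of~\cite{WS19,MSSV}. The tradeoffs proved in it for convex
minimization~\cite{MSSV,MNS} concern nonsmooth functions and accuracies that are
polynomially small in the dimension. Ours concern dimension-free rates for smooth
functions. Reuse of adversarial examples across epochs was proposed
in~\cite{ZZGLP}. For bilevel problems with a contractive lower level,
\cite{GPS} obtains the optimal dependence on $\epsilon$ without warm starts.

\paragraph{Techniques}
Our chain adapts that of~\cite{CDHS}. Hiding directions from randomized
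algorithms and proximal oracles behind flat regions follows~\cite{WS16}, and
random owners of links appear in~\cite{Zhou}. The union bound over memory states
is the method of~\cite{BC}. The passage from adaptive queries to Krylov spaces is
a variant of the reduction in~\cite{CDLLN}; see~\cite{Shamir} for a recent lower
bound for quadratics without side information. Lemma~\ref{lem:remez} transfers
the classical node-shifting proof of the Remez inequality to the logarithmic
scale. Our method combines Point-SAGA~\cite{Defazio}, the hybrid
proximal-extragradient correction~\cite{SS} and accelerated stochastic
ascent~\cite{Lan} with an inexact oracle~\cite{DGN}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weak convexity and stationarity}

\begin{assumption}\label{ass:class}
The set $Y$ is known and has diameter at most $D$. On $\R^d\times Y$, each
$\Phi_i$ is concave in $y$, and $\nabla\Phi_i$ is $L$-Lipschitz and bounded in
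norm by $G$. Moreover $\phi(0)-\inf\phi\le\Delta$.
\end{assumption}

Then $\phi$ is $L$-weakly convex, that is, $\phi+\frac L2\|\cdot\|^2$ is convex.
A point $x$ is \emph{$\epsilon$-stationary} if
$\|\nabla\phi_\lambda(x)\|\le\epsilon$, where $\lambda=1/(2L)$ and
$\phi_\lambda(x)=\min_p\{\phi(p)+L\|p-x\|^2\}$. In that case the minimizer
$\hat x$ satisfies, by~\cite[Lemma 2.3]{BB},
\begin{equation}\label{eq:near}
  \|\hat x-x\|\le\epsilon/(2L),\qquad \dist(0,\partial\phi(\hat x))\le\epsilon .
\end{equation}

We call a function $L$-smooth if its gradient is $L$-Lipschitz. The
\emph{envelope} $u\mapsto\min_p\{F(p)+\frac12\|u-p\|^2\}$ of a proper, closed,
convex $F$ is convex and $1$-smooth. A difference of two convex $1$-smooth
functions is $1$-smooth. A nonnegative $1$-smooth $g$ satisfies
$\|\nabla g\|^2\le2g$.

\subsection{About the stochastic setting}

A query is a triple $(i,x,y)$ with $y\in Y$. In the deterministic setting the
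answer is $\Phi_i(x,y)$ and $\nabla\Phi_i(x,y)$, and we put $\sigma=0$. In the
stochastic setting we assume the following instead.

\begin{assumption}\label{ass:noise}
The answer is a random vector which, given the past, has mean
$\nabla\Phi_i(x,y)$ and mean squared error at most $\sigma^2$.
\end{assumption}

\subsection{The algorithms}

An \emph{algorithm with $S$ bits} has a state in $\{0,1\}^S$ and a read-only
random seed of unlimited length. The seed and the initial state are independent
of the instance. Each query, and the output, is a measurable function of the
time, the seed and the state. The next state is a measurable function of these
and the answer. The computation between queries is not restricted.

\subsection{Notation}

We write
\[
 \bD=\frac{LD}\epsilon,\qquad \bDe=\frac{L\Delta}{\epsilon^2},\qquad
 \bs=\frac\sigma\epsilon,\qquad \ell=\ln(\bD\bDe).
\]
The letters $c$ and $C$ denote small and large positive absolute constants,
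which may change from line to line.

\section{Lower bounds for nonconvex-concave objectives}\label{sec:lower}

\subsection{Assumptions}

\begin{assumption}\label{ass:regime}
For suitable absolute constants,
\begin{gather*}
 \bD,\bDe\ge C,\qquad G\ge C\big(LD+\sqrt{L\Delta}\big),\qquad
 2\le n\le c\,\bD^{2/3}/\ell,\\
 d\ge\big(\bD\bDe(1+\bs)\big)^C,\qquad m\ge2d,\qquad S\le c\,nm/\ell .
\end{gather*}
\end{assumption}

\subsection{The hard instance}

We first build an unscaled instance. Fix integers $\Lambda,N,T$ with
\begin{equation}\label{eq:integers}
 \Lambda\ge\log_2(n^2T)+20,\qquad N\ge\max\{n,\Lambda\},\qquad T\ge4N,
 \qquad \Lambda\text{ divides }T,
\end{equation}
and put
\[
 W=nN,\quad E=8W\Lambda^2,\quad D_0=n\sqrt{\Lambda N^3},\quad
 R=24\sqrt{nT}+D_0,\quad \epsilon_0=\frac{\sqrt{nN}}{100}.
\]
Note that $D_0^2/E=nN^2/(8\Lambda)\ge4$.

\paragraph{Chains}
A \emph{node} is a pair $a=(\alpha,j)$ with chain $\alpha\in\{1,\dots,n\}$ and
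level $j\in\{1,\dots,T\}$. Its predecessor is $a^-=(\alpha,j-1)$. Draw a
uniformly random orthonormal family $(v_a)$ in $\R^d$ and write
$x_a=\langle v_a,x\rangle$. At level zero we set $x_{(\alpha,0)}=3$ for every
$x$, and $v_{(\alpha,0)}=0$.

Each node independently receives an \emph{owner} $\pi(a)$, uniform among the
$i\in\{1,\dots,n\}$ that have the parity of its level. Let $O_i=\pi^{-1}(i)$.
No example owns two consecutive nodes. Call $\pi$ \emph{balanced} if every
example owns at most $\Lambda$ nodes in each level, and at most $\Lambda$ among
any $n$ consecutive nodes of a chain. These are at most $2n^2T$ counts. Each is a
sum of independent Bernoulli variables of total mean at most $3$, so it exceeds
$\Lambda$ with probability at most $3^\Lambda/\Lambda!\le2^{-\Lambda}$. Hence
$\pi$ is balanced with probability at least $1-2^{-19}$.

Let $\iota$ be the indicator function of
$\{p\in\R^d:p_a\le4\text{ for all }a\}$, and set
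\[
 F_i(p)=\iota(p)+W\sum_{a\in O_i}\big(p_{a^-}-p_a-\tfrac1N\big)_+ .
\]

\paragraph{Masks}
A set of nodes is \emph{initial} if it has the form
$I=\{(\alpha,j):j\le h_\alpha\}$, where $e\Lambda\le h_\alpha\le(e+1)\Lambda$ for
all $\alpha$ and some integer $0\le e<T/\Lambda$. Its boundary is
$\partial I=\{(\alpha,h_\alpha+1):h_\alpha<T\}$. An intersection of initial sets
is initial. In statements such as $a^-\in I$, level zero counts as part of every
initial set.

A pair $(I,B)$ is \emph{admissible} for $i$ if $I$ is initial,
$B\subseteq\partial I$, and $B\cup(O_i\cap I)$ has at most $\Lambda$ nodes in each
level. Define the convex function
\begin{equation}\label{eq:mask}
 \tilde F_i(p)=\iota(p)+W\max_{(I,B)\text{ admissible}}\Big\{
 \sum_{a\in O_i\cap I}\big(p_{a^-}-p_a-\tfrac1N\big)_+
 +\sum_{a\in B}\big(p_{a^-}-\tfrac1{2N}\big)_+\Big\}.
\end{equation}
Let $M_i$ and $\tilde M_i$ be the envelopes of $F_i$ and $\tilde F_i$. If $\pi$
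is balanced, the set of all nodes together with $B=\emptyset$ is admissible.
Also $|B|\le\Lambda(\Lambda+1)$ for every admissible pair. Therefore
$F_i\le\tilde F_i\le F_i+E$, and
\begin{equation}\label{eq:close}
 0\le\tilde M_i-M_i\le E .
\end{equation}

\paragraph{Keys}
Put $m'=m-d$, write $y=(w,z)\in\R^d\times\R^{m'}$, and let
$Y=\{\|w\|\le D_0,\ \|z\|\le D_0\}$. A \emph{key} is a convex $1$-smooth function
$\Gamma$ on $\R^{m'}$ that vanishes at a point $z^*$ of norm $D_0$ and satisfies
$\|\nabla\Gamma\|^2\le4E$ wherever $\Gamma\le2E$. We choose it later. Set
$\Gamma_i(z)=\Gamma(U_i^\top z)$ for independent Haar orthogonal matrices $U_i$.

\paragraph{The coupling functions}
We need four auxiliary functions.
\begin{itemize}
\item $\Upsilon(t)=\int_t^\infty\omega$, where
$\omega(t)=\min\{1,\dist(t,[-1,1]\cup[4,\infty))\}$. Thus $\Upsilon\ge0$,
$\Upsilon=2$ on $[-1,1]$, and $\omega=1$ on $(-\infty,-2]\cup[2,3]$.
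\item $\varrho(t)=\max_{0\le\tau\le1}\{\tau t-E\tau^2/2\}$. It is nonnegative,
vanishes for $t\le0$, and equals $t-E/2$ for $t\ge E$.
\item $P(x)=\int_0^{\|x\|}\min\{(t-R/2)_+,R/2\}\,dt$.
\item $\Pi(x)=R\,\chi(\|x\|/R)\,x/\|x\|$, where $\chi$ is a fixed smooth function
with $\chi(t)=t$ on $[0,1]$, $0\le\chi'\le1$, and $\chi'=0$ on $[2,\infty)$.
Thus $\Pi(x)=x$ for $\|x\|\le R$, and $\|\Pi\|\le2R$.
\end{itemize}
With $u=\Pi(x)+w$, define
\begin{equation}\label{eq:instance}
 \Phi_i(x,y)=P(x)+\sum_a\Upsilon(\Pi(x)_a)-\tfrac12\|w\|^2+M_i(u)
 -\varrho\big(M_i(u)-\tilde M_i(u)+\Gamma_i(z)\big).
\end{equation}
A query \emph{opens} example $i$ if it is addressed to $i$ and
$\Gamma_i(z)\le2E$. For balanced $\pi$, inequality~\eqref{eq:close} shows that
near any other query to $i$,
\begin{equation}\label{eq:locked}
 \Phi_i(x,y)=P(x)+\sum_a\Upsilon(\Pi(x)_a)-\tfrac12\|w\|^2+\tilde M_i(u)
 -\Gamma_i(z)+\tfrac E2 .
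\end{equation}

\begin{lemma}\label{lem:class}
Let $\pi$ be balanced. On $\R^d\times Y$, each $\Phi_i$ is concave in $y$, is
$L_0$-smooth for an absolute constant $L_0\ge1$, and has
$\|\nabla\Phi_i\|\le CR$.
\end{lemma}
\begin{proof}
The last three terms of~\eqref{eq:instance} equal
\[
 \min_{0\le\tau\le1}\Big\{(1-\tau)M_i(u)+\tau\tilde M_i(u)-\tfrac12\|w\|^2
 -\tau\Gamma_i(z)+\tfrac E2\tau^2\Big\}.
\]
Each function in braces is concave in $(w,z)$, because the envelopes are
$1$-smooth. So is their minimum.

Let $t(u,z)$ be the argument of $\varrho$. By~\eqref{eq:close},
$\|\nabla_ut\|^2\le2E$. Where $0<t<E$ we have $\Gamma_i<2E$ and hence
$\|\nabla t\|^2\le6E$. The locally Lipschitz map $\varrho'(t)\nabla t$ thus has
derivative of norm at most $1+6$ almost everywhere, and $\varrho\circ t$ is
$7$-smooth.

On $\R^d\times Y$ we have $\|u\|\le3R$, and $F_i(0)\le3W\Lambda\le E\le R^2$.
Hence $\|\nabla M_i(u)\|^2\le2F_i(0)+\|u\|^2\le CR^2$. The gradients of the other
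terms are also at most $CR$. The first two derivatives of $\Pi$ are bounded by
$C$ and $C/R$, so the chain rule gives both remaining claims.
\end{proof}

\subsection{Properties of the max function}

Throughout this subsection $\pi$ is balanced.

\begin{lemma}\label{lem:max}
We have $\phi=P+\Theta\circ\Pi$, where
\[
 \Theta(x)=\sum_a\Upsilon(x_a)+\frac1n\sum_iH_i(x),\qquad
 H_i(x)=\min_p\Big\{F_i(p)+\tfrac12\|x-p\|^2+D_0\|x-p\|\Big\}.
\]
Moreover $\frac1n\sum_iH_i(0)\le nT$ and $\phi(0)-\inf\phi\le3nT$.
\end{lemma}
\begin{proof}
The term $\varrho$ is nonnegative and vanishes at $z=U_iz^*$. Next,
\[
 M_i(x+w)-\tfrac12\|w\|^2
 =\min_p\big\{F_i(p)+\tfrac12\|x-p\|^2+\langle w,x-p\rangle\big\},
\]
and the minimax theorem shows that the maximum over $\|w\|\le D_0$ is $H_i(x)$.
Finally $\phi\ge0$ and $\frac1n\sum_iH_i(0)\le\frac1n\sum_iF_i(0)\le3W\le nT$.
\end{proof}

Call $x$ a \emph{solution} if some $\hat x$ satisfies
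$\|\hat x-x\|\le\epsilon_0$ and $\dist(0,\partial\phi(\hat x))\le\epsilon_0$.

\begin{lemma}\label{lem:stat}
If $|\Pi(x)_a|\le1/2$ for all $a$ in the last $N$ levels, then $x$ is not a
solution.
\end{lemma}
\begin{proof}
Suppose that $\hat x$ exists. All directional derivatives of $\phi$ at $\hat x$
along unit vectors are then at least $-\epsilon_0$.

\emph{Step 1: removing $P$ and $\Pi$.}
We have $\omega(t)t\le4$, and the $H_i$ are convex and nonnegative. Hence
$\Theta'(x';-x')\le5nT$ for all $x'$. If $\|\hat x\|\ge R$, the derivative of
$\phi$ along $-\hat x/\|\hat x\|$ is at most $-R/2+5nT/R<-\epsilon_0$. So
$\|\hat x\|<R$.

Let $x^\sharp=4\sum_av_a$. It minimizes every $H_i$, and $\omega(t)(4-t)\ge0$, so
$\Theta'(\hat x;x^\sharp-\hat x)\le0$. If $\nabla P(\hat x)\ne0$, then
$\|\hat x\|\ge R/2\ge3\|x^\sharp\|$. The derivative of $P$ along the unit vector
towards $x^\sharp$ is then at most $-\frac12\|\nabla P(\hat x)\|$. Hence
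$\|\nabla P(\hat x)\|\le2\epsilon_0$ in all cases. It follows that
$\|x\|\le R/2+3\epsilon_0<R$, so $\Pi(x)=x$. It also follows that some
$\xi\in\partial\Theta(\hat x)$ has
\begin{equation}\label{eq:xi}
 \|\xi\|^2\le9\epsilon_0^2\le nN/1000 .
\end{equation}

\emph{Step 2: multipliers.}
Write $\xi=-\sum_a\omega(\hat x_a)v_a+\frac1n\sum_is^i$ with
$s^i\in\partial H_i(\hat x)$, and let $p^i$ attain the minimum in $H_i(\hat x)$.
By the subdifferential rule for infimal convolutions, $s^i\in\partial F_i(p^i)$
and $\hat x-p^i$ is a nonnegative multiple of $s^i$. Moreover $p^i=\hat x$ unless
$\|s^i\|>D_0$. Thus
\[
 s^i=n\sum_{a\in O_i}f_a(v_{a^-}-v_a)+n\sum_a\nu^i_av_a,\qquad
 0\le f_a\le N,\quad \nu^i_a\ge0 .
\]
Here $\nu_a^i>0$ requires $p^i_a=4$. For $a\in O_i$, we have $f_a=0$ if
$p^i_{a^-}-p^i_a<1/N$, and $f_a=N$ if $p^i_{a^-}-p^i_a>1/N$. Put
$\nu_a=\sum_i\nu^i_a$.

Let $f_a>0$ and $i=\pi(a)$. Then $p^i_a<4$. As $i$ owns neither neighbour of $a$,
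we get $\langle s^i,v_a\rangle\le0\le\langle s^i,v_{a^-}\rangle$. Next let
$\nu^i_a>0$ for some $i$. Then $p^i_a=4$, and $f_a=0$ if $i$ owns $a$, so
$\langle s^i,v_a\rangle\ge0$. These two observations give
\begin{equation}\label{eq:signs}
 f_a>0\ \Rightarrow\ \hat x_a<4\ \text{ and }\ \hat x_{a^-}-\hat x_a\ge\tfrac1N,
 \qquad\qquad \nu_a>0\ \Rightarrow\ \hat x_a\ge4 .
\end{equation}
Along one chain, indexed by level and with $f_{T+1}=0$,
\begin{equation}\label{eq:balance}
 \xi_j=f_{j+1}-f_j-\omega(\hat x_j)+\nu_j .
\end{equation}
If $\nu_j>0$, then $f_j=\omega(\hat x_j)=0$ and so $\nu_j\le\xi_j$. Hence
$\|\nu\|\le\|\xi\|$.

\emph{Step 3: $p^i=\hat x$ for all $i$.}
A \emph{run} is a maximal interval of a chain on which $f>0$. Consider a run of
length $l$, and let $\mu$ be the sum of $\xi_j^2$ over it. By~\eqref{eq:signs},
$\nu=0$ on the run, and $\hat x_j<-2$ except possibly at its first $6N$ nodes.
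Summing~\eqref{eq:balance} over the run gives $l-6N\le\sqrt{l\mu}\le(l+\mu)/2$.
Summing from $j$ to its end gives $f_j\le\sqrt{l\mu}$. Thus
\begin{equation}\label{eq:run}
 l\le12N+\mu,\qquad f_j^2\le\min\{N^2,(12N+\mu)\mu\}.
\end{equation}
Example $i$ owns at most $\Lambda(l/n+1)\le\Lambda(13N+\mu)/n$ nodes of the run.
Distinguishing $\mu\le N$ from $\mu>N$, we see that the run contributes at most
$182\Lambda N^2\mu/n$ to $\sum_{a\in O_i}f_a^2$. Summing over all runs and
using~\eqref{eq:xi},
\[
 \|s^i\|\le n\Big(2\sum_{a\in O_i}f_a^2\Big)^{1/2}+n\|\xi\|
 \le\big(\sqrt{0.364}+\sqrt{0.001}\big)D_0<D_0 .
\]

\emph{Step 4: contradiction.}
A chain whose last $N$ coordinates $\hat x_a$ all exceed $1$ contributes at least
$N/4$ to $\|\hat x-x\|^2$. So at least $n/2$ chains contain a level $j_0$ with
$\hat x_{j_0}\le1$. One of them has $\sum_j\xi_j^2\le N/500$.

On this chain~\eqref{eq:run} gives $f_j<N/2$ for all $j$. By Step 3,
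$\hat x_{j-1}-\hat x_j\le1/N$ for all $j$. Let $k\ge0$ be the last level before
$j_0$ with $\hat x_k\ge3$. Then $j_0\ge k+2N$, and $\hat x_j\in[2,3)$ for
$k<j\le k+N$. Summing~\eqref{eq:balance} over these levels yields
$f_{k+N+1}\ge N-N/\sqrt{500}>N/2$, a contradiction.
\end{proof}

\subsection{Deterministic setting}

\begin{theorem}\label{thm:det}
Let Assumption~\ref{ass:regime} hold. For every algorithm with $S$ bits that
makes at most
\[
 \frac{c}{\ell^{3}}\cdot\frac{\sqrt n\,L^3D^2\Delta}{\epsilon^4}
\]
exact queries, there is an instance satisfying Assumption~\ref{ass:class} on
which, with probability at least $4/5$, neither the output nor any queried $x$ is
$\epsilon$-stationary.
\end{theorem}

The first two lemmas hold for every key. They show that any algorithm must
repeatedly open a constant fraction of the examples.

For a set $J$ of nodes, let $F_i^J$ be $F_i$ with only the constraints and
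summands indexed by $a\in J$. For initial $J$, let $\tilde F_i^J$
be~\eqref{eq:mask} with only the constraints indexed by $a\in J$ and only the
pairs with $I\subseteq J$. Both functions are determined by
$(v_a,\pi(a))_{a\in J}$.

\begin{lemma}\label{lem:local}
Let $J$ be initial and $J^+=J\cup(O_i\cap\partial J)$. On the open set of $u$
with $|u_a|<1/(2N)$ for all $a\notin J$, the function $\tilde M_i$ equals the
envelope of $\tilde F_i^J$, and $M_i$ equals the envelope of $F_i^{J^+}$.
\end{lemma}
\begin{proof}
Each truncated function is a minorant of the full one. It therefore suffices to
show that the two agree at the point $p$ that attains the truncated envelope
at $u$.

For $\tilde F^J_i$ we have $p_a=u_a$ for $a\notin J$, so $\iota(p)=0$. Given an
admissible $(I,B)$, put
\[
 I'=I\cap J,\qquad B'=\big(B\cup(O_i\cap I)\big)\cap\partial I' .
\]
The pair $(I',B')$ is admissible, because
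$B'\cup(O_i\cap I')\subseteq B\cup(O_i\cap I)$. Consider the term of a node
$a\in B\cup(O_i\cap I)$ in~\eqref{eq:mask}.
\begin{itemize}
\item If $a\in I'$, the same term occurs for $(I',B')$.
\item If $a^-\notin J$, then $|p_{a^-}|,|p_a|<1/(2N)$ and the term vanishes.
\item Otherwise $a\in B'$. For $a\in B$ the term is unchanged. For
$a\in O_i\cap I$ we have $a\notin J$, so
$p_{a^-}-p_a-\frac1N\le p_{a^-}-\frac1{2N}$.
\end{itemize}
So $(I',B')$ gives at least the value of $(I,B)$, and
$\tilde F_i(p)=\tilde F_i^J(p)$.

For $F_i^{J^+}$ we have $p_a=u_a$ for $a\notin J^+$. Let
$a\in O_i\setminus J^+$. Then $a^-\notin J$, and $a^-\notin O_i$ by parity. Hence
$a^-\notin J^+$, and the summand of $a$ vanishes.
\end{proof}

\begin{lemma}\label{lem:epochs}
Let an algorithm with arbitrary memory make $K$ queries, whose answers may be
perturbed by independent additive noise. Let $d\ge nT+CN^2R^2\ln(nT(K+1))$. With
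probability at least $9/10$, $\pi$ is balanced and the following holds. If the
output or a queried $x$ is a solution, then there are at least $T/(4\Lambda)$
disjoint time intervals in each of which more than $n/8$ distinct examples are
opened.
\end{lemma}
\begin{proof}
Fix the seed, the noise and the $U_i$. We define a simulated run, which maintains
an initial set $J$, at first empty. All terms $\Upsilon$ with $a\notin J$ are
replaced by $2$, and $\tilde M_i$ is replaced by the envelope of $\tilde F_i^J$.
A query that does not open its example is answered from~\eqref{eq:locked}. A
query that opens $i$ is answered from~\eqref{eq:instance}, with the envelope of
$F_i^{J^+}$ in place of $M_i$, and $J$ becomes $J^+$. As soon as one chain
reaches the next multiple of $\Lambda$, all nodes up to that level are added to
$J$. This completes an \emph{epoch}.

Condition on $\pi$ and on the vectors that have entered $J$ so far. The next
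query is then fixed, and each remaining $v_a$ is uniform on the unit sphere of a
subspace of dimension at least $d-nT$. Its inner product with a fixed vector of
norm at most $2R$ is at least $1/(4N)$ in modulus with probability at most
$2\exp(-(d-nT)/(128N^2R^2))$. Hence, with probability at least $0.99$, all
queries satisfy $|\Pi(x)_a|,|w_a|<1/(4N)$ for all $a$ outside the current $J$,
and the output satisfies the first of these bounds. If in addition $\pi$ is
balanced, Lemma~\ref{lem:local} and induction show that the simulated and the
true run coincide. By Lemma~\ref{lem:stat}, no solution then occurs before
$\lfloor T/(2\Lambda)\rfloor\ge T/(4\Lambda)$ epochs are completed.

It remains to count the examples opened in a simulated epoch. Let $\mathcal A_a$
be the event that $a$ enters $J$ as an element of $O_i\cap\partial J$, at a time
when at most $n/8$ examples have been opened in the current epoch. Condition on
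everything except $\pi(a)$. Until $a$ enters $J$, the run agrees with the run in
which $a$ has no owner. So $\mathcal A_a$ forces $\pi(a)$ into a fixed list of at
most $n/8$ examples. This has probability at most
$(n/8)/\lfloor n/2\rfloor\le1/2$.

Unless $a$ lies in the first level of its epoch,
$\mathcal A_a\subseteq\mathcal A_{a^-}$, and $\mathcal A_{a^-}$ does not depend
on $\pi(a)$. Therefore $\mathcal A_a$ has probability at most $2^{-\Lambda}$ when
$a$ lies in the last level of an epoch. Except with probability
$nT2^{-\Lambda}\le2^{-20}$, every completed epoch opens more than $n/8$ examples.
\end{proof}

We now choose the key. For an integer $r\ge2$ put
\[
 \bar r=\lceil2r\ln r\rceil+3r,\qquad \lambda_j=e^{-j/r}\quad(0\le j<\bar r),
\]
so that $e^{-3}r^{-2}\le\lambda_j\le1$. Split $\R^{m'}$ into $\bar r$ orthogonal
subspaces of dimension at least $\lfloor m'/\bar r\rfloor$, with projections
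$P_j$. Fix $z^*$ with $\|P_jz^*\|^2=D_0^2/\bar r$ for all $j$, and set
\begin{equation}\label{eq:quadkey}
 \Gamma(z)=\tfrac12\langle A(z-z^*),z-z^*\rangle,\qquad A=\sum_j\lambda_jP_j .
\end{equation}
This is a key, since $\|\nabla\Gamma\|^2\le2\Gamma$. Side information may remove
some eigenvalues from the problem. The next lemma shows that enough of them
remain.

\begin{lemma}\label{lem:remez}
Every real polynomial $\psi$ of degree at most $r$ with $\psi(0)=1$ satisfies
$|\psi(\lambda_j)|\ge1/9$ for at least $2r$ indices $j$.
\end{lemma}
\begin{proof}
Otherwise $|\psi|<1/9$ at $2r\ln r+r+1$ or more of the $\lambda_j$. List these in
increasing order. Let $\tau_0<\dots<\tau_r$ be the extremal points of the
Chebyshev polynomial $\mathsf T_r$, transplanted to $[1,r^2]$. Let $t_0$ be the
first point of the list, and obtain $t_{k+1}$ from $t_k$ by advancing
$\lceil r\ln(\tau_{k+1}/\tau_k)\rceil$ places. The total advance is at most
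$2r\ln r+r$, so this is possible.

For $l>k$ we have $t_l/t_k\ge\tau_l/\tau_k>1$. Hence
$|1-t_k/t_l|\ge|1-\tau_k/\tau_l|$ for all $k\ne l$. Lagrange interpolation at $0$
gives
\[
 9<\sum_k\prod_{l\ne k}\Big|1-\frac{t_k}{t_l}\Big|^{-1}
 \le\sum_k\prod_{l\ne k}\Big|1-\frac{\tau_k}{\tau_l}\Big|^{-1}
 =\mathsf T_r\Big(\frac{r^2+1}{r^2-1}\Big)\le\Big(\frac{r+1}{r-1}\Big)^r\le9 .
\]
The equality holds because the Lagrange weights and the Chebyshev values at the
$\tau_k$ both alternate in sign. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:window}
Use the key~\eqref{eq:quadkey} with $r^2\ln r\le cD_0^2/E$ and $m'\ge Cr^3$, and
put $q=r-1$. Fix $(v_a)$ and a balanced $\pi$. Let an algorithm with $S$ bits
make $K$ queries. Except with probability $K2^{S+n}\exp(-c\,nm'/\ln r)$, no
interval of at most $nq/16$ consecutive queries opens more than $n/8$ examples.
\end{lemma}
\begin{proof}
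Fix the seed. We take a union bound over the $K2^S$ choices of a starting time
and a state at that time. For a fixed choice, the continuation is a deterministic
procedure that does not depend on the $U_i$. Among its first $nq/16$ queries,
fewer than $n/16$ examples receive more than $q$. So it suffices to bound the
probability that more than $n/16$ examples are opened within their own first $q$
queries.

\emph{Sampling $U_i$ gradually.}
Independently for each example, draw standard Gaussian vectors $g_1,\dots,g_q$
in $\R^{m'}$, and put
\[
 V_t=\spn\{A^kz^*:1\le k\le t+1\}+\spn\{P_jg_k:0\le j<\bar r,\ 1\le k\le t\}.
\]
The space $V_t$ contains $V_{t-1}+\R g_t$, as well as the gradient of $\Gamma$ at
every point of $V_{t-1}+\R g_t$.

We use the following property of Haar measure. Given the action of $U_i$ on an
adaptively chosen subspace, $U_i$ is uniform among the orthogonal maps with that
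action. Before the $t$-th query to $i$, suppose that $U_i$ has been sampled
exactly on $V_{t-1}$. Let $z'$ be the normalized component of the query $z$
orthogonal to $U_iV_{t-1}$. If that component vanishes, choose a unit vector
orthogonal to $U_iV_{t-1}$ by a fixed rule.

The vector $U_i^\top z'$ is conditionally uniform on the unit sphere of
$V_{t-1}^\perp$. We may therefore take it to be the normalized projection of
$g_t$ onto $V_{t-1}^\perp$. Then we extend $U_i$ uniformly to $V_t$. Now
$U_i^\top z\in V_{t-1}+\R g_t$, and $\Gamma_i(z)$ and $\nabla\Gamma_i(z)$ are
determined. Once $i$ is opened or has received $q$ queries, we sample the rest
of $U_i$.

This produces the correct joint law. An example that is opened within $q$ queries
is \emph{lucky}, meaning that its space $V_q$ contains a point $z$ with
$\|z\|\le D_0$ and $\Gamma(z)\le2E$. Luck depends only on the vectors drawn for
that example, so these events are independent. If each has probability at most
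$p_0$, the probability we have to bound is at most $2^np_0^{n/16}$.

\emph{The probability of luck.}
Call $j$ \emph{bad} if $P_jz^*$ lies within distance $\|P_jz^*\|/8$ of
$Z_j=\spn\{P_jg_k:k\le q\}$. These events are independent. Let $b\ge2q$ be the
rank of $P_j$. By rotation invariance, $j$ is bad with probability
$\Pr(X\ge63X')$, where $X$ and $X'$ are independent chi-squared variables with
$q$ and $b-q$ degrees of freedom. This is at most
\[
 \E\,e^{(X-63X')/4}=2^{q/2}(65/2)^{-(b-q)/2}\le2^{-b}.
\]
Hence $r$ or more indices are bad with probability at most
$(\bar r\,2^{-\lfloor m'/\bar r\rfloor})^r\le\exp(-c\,m'/\ln r)$.

Suppose that fewer than $r$ are bad, and let $z\in V_q$. There is a polynomial
$\psi$ as in Lemma~\ref{lem:remez} with
$P_j(z^*-z)\in\psi(\lambda_j)P_jz^*+Z_j$ for all $j$. At least $r$ indices that
are not bad have $|\psi(\lambda_j)|\ge1/9$. Therefore
\[
 \Gamma(z)\ge\frac r2\cdot\frac{1}{e^3r^2}\cdot\frac{D_0^2}{72^2\,\bar r}>2E
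\]
by the assumption on $r$. Thus $p_0\le\exp(-c\,m'/\ln r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For a small absolute constant $c_1$, let
\[
 \Lambda=\lceil5\ell\rceil+20,\qquad N=\big\lfloor c_1\bD/\sqrt{n\Lambda}\big\rfloor,
 \qquad T=\Lambda\big\lfloor c_1N\bDe/\Lambda\big\rfloor .
\]
Assumption~\ref{ass:regime} gives~\eqref{eq:integers}; for the first condition
use $n^2T\le(\bD\bDe)^3$. Put $s=L_0\epsilon/(L\epsilon_0)$, and replace $\Phi_i$
by $(Ls^2/L_0)\,\Phi_i(\cdot/s)$ and $Y$ by $sY$. This multiplies gradients by
$\epsilon/\epsilon_0$.

For balanced $\pi$, Lemmas~\ref{lem:class} and~\ref{lem:max} show that the scaled
functions are $L$-smooth, and that the diameter, the initial gap and the gradient
norms are at most
\[
 \frac{C\epsilon}L N\sqrt{n\Lambda}\le D,\qquad
 \frac{C\epsilon^2T}{LN}\le\Delta,\qquad
 C\epsilon\big(\sqrt{T/N}+N\sqrt{n\Lambda}\big)\le G .
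\]
So Assumption~\ref{ass:class} holds. By~\eqref{eq:near}, if $x$ is
$\epsilon$-stationary then $x/s$ is a solution.

We have $D_0^2/E\ge c\bD^2/\ell^2$. Thus $r=\lfloor c\bD/\ell^{3/2}\rfloor$ is
allowed in Lemma~\ref{lem:window}, and $r\ge2$ by Assumption~\ref{ass:regime}.
Suppose that
\begin{equation}\label{eq:count}
 K\le\frac{nqT}{64\Lambda},\qquad\text{where}\qquad
 \frac{nqT}{64\Lambda}\ge c\,q\,\frac{\sqrt n\,\bD\bDe}{\ell^{3/2}} .
\end{equation}
By the conditions on $d$, $m$ and $S$, Lemma~\ref{lem:epochs} applies, and the
exceptional probability in Lemma~\ref{lem:window} is at most $1/10$. With
probability at least $4/5$, $\pi$ is balanced and both conclusions hold. A
solution would then require $T/(4\Lambda)$ disjoint intervals of more than
$nq/16$ queries each, which contradicts~\eqref{eq:count}.

By averaging, the algorithm fails with probability at least $4/5$ on some fixed
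instance with balanced $\pi$. Inserting $q\ge c\bD/\ell^{3/2}$
in~\eqref{eq:count} gives the stated bound.
\end{proof}

\subsection{Stochastic setting}

\begin{theorem}\label{thm:stoch}
Let Assumption~\ref{ass:regime} hold. For every algorithm with $S$ bits that
makes at most
\[
 \frac{c\sqrt n}{\ell^{6}}\Big(\frac{L^3D^2\Delta}{\epsilon^4}
 +\frac{\sigma^2L^4D^3\Delta}{\epsilon^7}\Big)
\]
stochastic queries, there are an instance and an oracle satisfying
Assumptions~\ref{ass:class} and~\ref{ass:noise} for which, with probability at
least $4/5$, neither the output nor any queried $x$ is $\epsilon$-stationary.
\end{theorem}

Only the key changes. For a unit vector $\theta$ let
\begin{equation}\label{eq:linkey}
 \Gamma(z)=\eta\,\big(D_0-\langle\theta,z\rangle\big),\qquad \eta=4E/D_0 .
\end{equation}
This is a key because $\eta^2\le4E$. The unscaled oracle returns $\nabla\Phi_i$
with independent noise $\mathcal N(0,\frac{\sigma_0^2}{m'}\mathrm{Id})$ added to
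the $z$-component, where $\sigma_0=\bs\epsilon_0$. After scaling, the mean
squared error is $\sigma^2$.

\begin{lemma}\label{lem:window2}
Use the key~\eqref{eq:linkey}, and suppose that
$q:=\lfloor\sigma_0^2/(64\eta^2)\rfloor\ge1$ and $m'\ge Cq$. Then the conclusion
of Lemma~\ref{lem:window} holds with exceptional probability
$K2^{S+n}\exp(-c\,nm')$.
\end{lemma}
\begin{proof}
Fix the seed, a starting time and a state as before. Write the noise in the
$t$-th subsequent query to $i$ as $U_i\zeta_t$. The $\zeta_t$ are independent, have
the same Gaussian law, and are independent of $U_i$. By~\eqref{eq:locked}, the
answer to a query that does not open $i$ depends on $U_i$ only through
$U_i(\eta\theta+\zeta_t)$. The sampling argument of Lemma~\ref{lem:window}
therefore applies with
\[
 V_t=\spn\{g_k,\ \eta\theta+\zeta_k:1\le k\le t\}.
\]
Luck now means that some $z\in V_q$ has $\|z\|\le D_0$ and
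$\langle\theta,z\rangle\ge D_0/2$.

Let $\Xi$ be the $m'\times2q$ matrix with columns $g_k/\sqrt{m'}$ and
$\zeta_k/\sigma_0$. Its entries are independent $\mathcal N(0,1/m')$. By Gaussian
concentration and~\cite[Theorem II.13]{DS}, each of the inequalities
\[
 \|\Xi^\top\theta\|\le\sqrt{2q/m'}+t,\qquad s_{\min}(\Xi)\ge1-\sqrt{2q/m'}-t
\]
fails with probability at most $e^{-m't^2/2}$. So, except with probability
$e^{-cm'}$, we have $\|\Xi^\top\theta\|\le1/8$ and $s_{\min}(\Xi)\ge7/8$. The
space $V_q$ is the range of a matrix within operator norm
$\eta\sqrt q/\sigma_0\le1/8$ of $\Xi$. Hence
$\langle\theta,z\rangle\le\|z\|/3$ on $V_q$, and the example is not lucky.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Keep $\Lambda,N,T$ and the scaling from the proof of Theorem~\ref{thm:det}. Then
\[
 \frac{\sigma_0^2}{64\eta^2}\ge c\,\frac{\bs^2nN^2}{\Lambda^3}
 \ge c\,\frac{\bs^2\bD^2}{\ell^4}.
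\]
If $\bs^2\bD\le C\ell^3$, the claim follows from Theorem~\ref{thm:det}, since the
exact gradient satisfies Assumption~\ref{ass:noise}. Otherwise $q\ge1$, because
$\bD\ge\ell$. We then repeat that proof with Lemma~\ref{lem:window2} in place of
Lemma~\ref{lem:window}. The threshold in~\eqref{eq:count} is at least
$c\sqrt n\,\bs^2\bD^3\bDe/\ell^{11/2}$, which exceeds the stated bound.
\end{proof}

\section{A matching method}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:class} and~\ref{ass:noise} hold with $\sigma\ge0$,
$\bD,\bDe\ge1$ and $n\le\bD^2$. Put $Q=2+\bD+\bDe+\bs+G/\epsilon$. There is an
algorithm with $\cO((nd+m)\ln Q)$ bits that returns an $\epsilon$-stationary
point with probability at least $9/10$, and whose number of queries is
\[
 \cO\Big(\sqrt n\,\Big(\frac{L^3D^2\Delta}{\epsilon^4}
 +\frac{\sigma^2L^4D^3\Delta}{\epsilon^7}\Big)\ln Q\Big).
\]
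\end{theorem}

The notation of Section~\ref{sec:lower} is no longer needed. By scaling we take
$L=\epsilon=1$, and we may assume $G\ge1$.

\subsection{The algorithm}

Let $\beta$ be a small absolute constant and $\varsigma=\beta^2/\sqrt D$. Every
gradient below is an average of $\cO(1+\sigma^2D)$ answers, so that its mean
squared error is at most $\varsigma^2$. Fix $y^0\in Y$ and a step size
$1/(6D\sqrt n)\le\gamma\le1/6$.

A \emph{stage} with center $\bar x$ approximates the minimizer $x^*$ of
$\phi+\|\cdot-\bar x\|^2$. Put $\Psi_i(x,y)=\Phi_i(x,y)+\|x-\bar x\|^2$, which is
$1$-strongly convex and $3$-smooth in $x$. The function
$\frac1n\sum_i\Psi_i(x,y_i)$ has a saddle point $(x^*,y_1^*,\dots,y_n^*)$. The
vectors $u_i^*=\nabla_x\Psi_i(x^*,y_i^*)$ sum to zero. Hence
$\|x^*-\bar x\|\le G/2$ and $\|u_i^*\|\le2G$.

For an example $i$ and an anchor $z\in\R^d$, let
\[
 \mathcal L(x,y)=\Psi_i(x,y)+\tfrac1{2\gamma}\|x-z\|^2,\qquad
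 \mathcal D(y)=\min_x\mathcal L(x,y),
\]
and let $X(y)$ be the minimizer. It is the fixed point of the
$\frac12$-contraction $x\mapsto z-\gamma\nabla_x\Psi_i(x,y)$. For the anchors
used below, it lies within distance $3G$ of $z$. To \emph{estimate} $X(y)$, we
iterate this map $\cO(\ln Q)$ times with sampled gradients, projecting onto that
ball. The mean squared error is then at most $C\gamma^2\varsigma^2$.

\begin{algo}[visit to example $i$ with anchor $z$]\label{alg:visit}
Let $H=\lceil D/\beta\rceil$, $A_k=k(k+1)/2$ and $\bar y_0=\hat y_0=y^0$. For
$k=1,\dots,H$,
\[
 \left\lfloor\begin{array}{l}
 y_k=(A_{k-1}\bar y_{k-1}+k\hat y_{k-1})/A_k\\
 x_k=\text{an estimate of }X(y_k)\\
 h_k=\text{a sampled gradient }\nabla_y\Phi_i(x_k,y_k)\\
 \hat y_k=\operatorname{proj}_Y(\hat y_{k-1}+\tfrac k8h_k)\\
 \bar y_k=(A_{k-1}\bar y_{k-1}+k\hat y_k)/A_k .
 \end{array}\right.
\]
Return $p=\sum_kkx_k/A_H$ and an estimate $v^+$ of $v^\circ:=X(\bar y_H)$.
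Discard the dual iterates.
\end{algo}

\begin{algo}[stage with center $\bar x$]\label{alg:stage}
Let $v=\bar x$, and let each $u_i$ be a sampled gradient
$\nabla_x\Phi_i(\bar x,y^0)$. Repeat $K_0=\lceil1/(\beta\gamma)\rceil$ times:
\[
 \left\lfloor\begin{array}{l}
 \text{draw $i$ uniformly and set } z=v+\gamma\big(u_i-\frac1n\sum_ju_j\big)\\
 \text{obtain $(p,v^+)$ from a visit to $i$ with anchor $z$}\\
 v\leftarrow v^+,\qquad u_i\leftarrow(z-p)/\gamma .
 \end{array}\right.
\]
Whenever they are set, project $v$ onto $\{\|v-\bar x\|\le G\}$ and $u_i$ onto
$\{\|u\|\le2G\}$. Return the average $\bar x^+$ of the points $p$.
\end{algo}

Both $p$ and $v^+$ approximate the same proximal point. Using one for $u_i$ and
the other for $v$ keeps the errors of the inner maximization from accumulating.

\paragraph{Precision}
Every stored vector, including partial sums, is rounded to a net of mesh
$Q^{-C}$; for the dual iterates we use a net of $Y$. The algorithm aborts if an
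answer has norm above $Q^C$. By Chebyshev's inequality this has probability at
most $1/100$. Otherwise all stored vectors lie in known balls of radius
$Q^{\cO(1)}$, and so take $\cO(\ln Q)$ bits per dimension. We analyze the run
that never aborts. Rounding in the estimate of $X(y)$ is absorbed by the bound
$C\gamma^2\varsigma^2$. The other rounding errors are accounted for in the
proofs.

\subsection{Deterministic and stochastic setting}

\begin{lemma}\label{lem:visit}
A visit satisfies
\[
 \E\big[\|v^\circ-x^*\|^2+\|z-p-\gamma u_i^*\|^2\big]
 \le\|z-x^*-\gamma u_i^*\|^2-\gamma\,\E\|p-x^*\|^2+C\gamma\beta^2 .
\]
\end{lemma}
\begin{proof}
The map $X$ is $\gamma$-Lipschitz, so
$\nabla\mathcal D(y)=\nabla_y\Phi_i(X(y),y)$ is $2$-Lipschitz. Let $l_k$ be the
linearization of $\mathcal L(x_k,\cdot)$ at $y_k$, and put
$\vartheta_k=\|x_k-X(y_k)\|$. At $y_k$, the values of $l_k$ and $\mathcal D$
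differ by at most $3\vartheta_k^2/(4\gamma)$, and their gradients by at most
$\vartheta_k$. Together with concavity this gives, for $y\in Y$,
\[
 l_k(y)-\tfrac32\|y-y_k\|^2-\vartheta_k^2/\gamma\le\mathcal D(y)
 \le\mathcal L(x_k,y)\le l_k(y).
\]
Put $\delta_k=\hat y_k-\hat y_{k-1}$. Since $\bar y_k-y_k=k\delta_k/A_k$ and
$k^2\le2A_k$,
\[
 A_k\mathcal D(\bar y_k)\ge A_{k-1}\mathcal D(\bar y_{k-1})+k\,l_k(\hat y_k)
 -3\|\delta_k\|^2-A_k\vartheta_k^2/\gamma .
\]
The projection step yields
\[
 k\langle h_k,y_i^*-\hat y_k\rangle
 \le4\big(\|y_i^*-\hat y_{k-1}\|^2-\|y_i^*-\hat y_k\|^2-\|\delta_k\|^2\big).
\]
Let $e_k=h_k-\nabla l_k$ and
$\mathcal P_k=A_k\mathcal D(\bar y_k)-4\|y_i^*-\hat y_k\|^2$. Using
$\|\delta_k\|^2-k\langle e_k,\delta_k\rangle\ge-k^2\|e_k\|^2/4$, we obtain
\[
 \mathcal P_k\ge\mathcal P_{k-1}+k\,\mathcal L(x_k,y_i^*)
 +k\langle e_k,y_i^*-\hat y_{k-1}\rangle-\tfrac{k^2}4\|e_k\|^2
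 -A_k\vartheta_k^2/\gamma .
\]
Before rounding, $e_k$ has conditional mean zero. As $\mathcal D$ is
$G$-Lipschitz and $Y$ is bounded, rounding $h_k,\hat y_k,\bar y_k$ changes the
expectation of this inequality by at most $\beta^2$ for a fine enough mesh.
Summing over $k$ and using convexity in $x$,
\begin{equation}\label{eq:gap}
 \E\big[\mathcal L(p,y_i^*)-\mathcal D(\bar y_H)\big]
 \le C\big(D^2/H^2+H\varsigma^2+\beta^2\big)\le C\beta^2 .
\end{equation}

Let $s=(z-v^\circ)/\gamma=\nabla_x\Psi_i(v^\circ,\bar y_H)$ and
$\Psi^*=\Psi_i(x^*,y_i^*)$. Since $\Psi_i(x^*,\bar y_H)\le\Psi^*$, convexity and
strong convexity give
\begin{align*}
 \mathcal D(\bar y_H)&\le\Psi^*+\langle s,z-x^*\rangle-\tfrac\gamma2\|s\|^2,\\
 \mathcal L(p,y_i^*)&\ge\Psi^*+\langle u_i^*,p-x^*\rangle+\tfrac12\|p-x^*\|^2
 +\tfrac1{2\gamma}\|p-z\|^2 .
\end{align*}
Write $a=p-x^*$, $b=\gamma(s-u_i^*)$ and $\zeta=z-x^*-\gamma u_i^*$. Then
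$\zeta-a-b=v^\circ-p$, and~\eqref{eq:gap} implies
\[
 \E\big[\|\zeta-a-b\|^2-2\langle a,b\rangle+\gamma\|a\|^2\big]\le C\gamma\beta^2 .
\]
The claim follows from the identity
$\|\zeta-b\|^2+\|\zeta-a\|^2=\|\zeta\|^2+\|\zeta-a-b\|^2-2\langle a,b\rangle$.
\end{proof}

\begin{lemma}\label{lem:stage}
Let $\mathcal V_t$ be the expectation of
$\|v-x^*\|^2+\gamma^2\sum_j\|u_j-u_j^*\|^2$ after $t$ visits of a stage. Then
$\E\|\bar x^+-x^*\|^2\le C\beta(\mathcal V_0+1)$.
\end{lemma}
\begin{proof}
As the $u_j^*$ sum to zero, averaging over the choice of $i$ gives
\[
 \E_i\|z-x^*-\gamma u_i^*\|^2\le\|v-x^*\|^2+\frac{\gamma^2}n\sum_j\|u_j-u_j^*\|^2 .
\]
Consider the ideal update $v\leftarrow v^\circ$, $u_i\leftarrow(z-p)/\gamma$. By
Lemma~\ref{lem:visit} it leads to an expected value of at most
$\mathcal V_t-\gamma\E\|p_t-x^*\|^2+C\gamma\beta^2$, where $p_t$ is the point $p$
of this visit.

Estimation and rounding move $(v,\gamma u_i)$ by at most $C\gam^2\varsigma^2$
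in mean square, and the projections do not increase the distance to
$(x^*,\gamma u_i^*)$. Young's inequality gives
\[
 \mathcal V_{t+1}\le\big(1+\tfrac1{K_0}\big)
 \big(\mathcal V_t-\gamma\E\|p_t-x^*\|^2+C\gamma\beta^2\big)
 +CK_0\gamma^2\varsigma^2 .
\]
We unroll this recursion and use $(1+1/K_0)^{K_0}\le e$:
\[
 \frac1{K_0}\sum_t\E\|p_t-x^*\|^2
 \le C\Big(\frac{\mathcal V_0}{\gamma K_0}+\beta^2+\gamma K_0\varsigma^2\Big).
\]
Since $1/\beta\le\gamma K_0\le2/\beta$, the claim follows from Jensen's
inequality. Rounding moves $\bar x^+$ by at most $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\gamma=1/(6D\sqrt n)$ and put $r=\|\bar x-x^*\|$. Initially $u_i$ is within
$3r+D+C\varsigma$ of $u_i^*$ in root mean square, so $\mathcal V_0\le C(r^2+1)$.
Moreover
\[
 \phi_\lambda(\bar x^+)\le\phi(x^*)+\|\bar x^+-x^*\|^2
 =\phi_\lambda(\bar x)-r^2+\|\bar x^+-x^*\|^2 .
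\]
For small $\beta$, Lemma~\ref{lem:stage} gives
$\E[\phi_\lambda(\bar x^+)\mid\bar x]\le\phi_\lambda(\bar x)-r^2/2+C\beta$.

Run $\lceil\Delta/\beta\rceil$ stages from $0$, each centered at the result of the
previous one, and return a uniformly chosen center. It satisfies
$\E\|\nabla\phi_\lambda\|^2=4\,\E r^2\le C\beta\le1/20$. Markov's inequality and
the bound on the abort probability give success with probability at least $9/10$.

A stage uses $\cO((n+K_0H\ln Q)(1+\sigma^2D))$ queries, and
$K_0H=\cO(\sqrt nD^2)$. The algorithm stores $n+\cO(1)$ vectors of $\R^d$ and
$\cO(1)$ vectors of $\R^m$. Undoing the scaling proves the theorem.
\end{proof}

\subsection{Stored vs recomputed}

Fix $L,D,\Delta,\sigma,G$, let $\epsilon$ be small, and let
Assumption~\ref{ass:regime} hold. If also $n\ge C\ln^2Q$ and $m\ge Cd\ln^2Q$, the
method of Theorem~\ref{thm:upper} fits into $c\,nm/\ell$ bits. The optimal
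complexity with that much memory is therefore
\[
 \tilde\Theta\big(\sqrt n\,(\epsilon^{-4}+\sigma^2\epsilon^{-7})\big).
\]

The same lemmas recover the known rates for unrestricted memory under identical
assumptions. Regard~\eqref{eq:problem} as a single example on $Y^n$, with the
norm $(\frac1n\sum_i\|y_i\|^2)^{1/2}$. The constants $L,D,G,\sigma$ are
unchanged, and one gradient costs $n$ queries. For a single example $u_1^*=0$,
so we may start from $u_1=0$ and take $\gamma=1/6$. Then $\mathcal V_0=r^2$ and
$K_0=\cO(1)$, which gives
$\tilde\cO(n(\epsilon^{-3}+\sigma^2\epsilon^{-6}))$ queries.

Under Assumption~\ref{ass:regime}, storing the adversarial examples thus saves a
factor of at least $\tilde\Omega(1/(\sqrt n\,\epsilon))$, with exact and with
stochastic gradients alike.

\section{Conclusion}

In the regime considered here, the exponents $6$ and $8$ of~\cite{BB} can be
lowered to $4$ and $7$ without storing the adversarial examples, and no further.
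The exponents $3$ and $6$ require nearly one bit for each of their coordinates.
We do not know the tradeoff for $n$ beyond $\epsilon^{-2/3}$, or whether the
stochastic bound can be attained without $n$ primal vectors. Our upper bound also
uses joint smoothness, so it does not cover the nonsmooth couplings allowed
in~\cite{BB}.

% Typographical correction: in the proof of Lemma 4.2, read \gamma for \gam.
\end{document}
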